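# Resilient Constrained Optimization Over Noisy Links: Which Noise Laws Admit a Fixed Cooperative Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a complete graph with at most $F$ adversaries, agents that exchange only scalar states can approach the interval spanned by the minimizers of sums of $n-2F$ regular objectives. We ask whether memoryless agents can keep this guarantee when every link adds independent noise with a known symmetric law. We consider fixed cooperative filters, that is, bounded anonymous rules whose mean output increases with the received states, and we characterize the noise laws for which one of them succeeds. If the law has a fractional moment and a positive nonincreasing characteristic function $\varphi$, the condition is $\int_1^\infty\tau^{-2}\log(1/\varphi(\tau))\,d\tau<\infty$. Under Laplace noise of any variance, the guarantee can thus be kept almost surely. Under Gaussian noise of any positive variance, one adversary broadcasting a constant defeats every such filter. Retuning the filter over time restores the guarantee in the Gaussian case.**

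*Keywords:* distributed optimization, multi-agent systems, noisy communication, resilient optimization.

## I. Introduction

In resilient distributed optimization, an unknown set $V_r$ of regular agents tries to solve
$$\min_{x\in X}\sum_{i\in V_r}f_i(x),\qquad X\subset\mathbb R,\tag{1}$$
while up to $F$ of the $n$ agents send false values. A standard defense is the mean-subsequence-reduced (MSR) filter, which drops extreme values before averaging [2]–[4]. An exact solution of (1) requires redundant objectives [5], so in general one looks for bounds on the outcome.

Let $q=n-2F$. Denote by $x_m$ and $x_M$ the smallest and the largest point of
$$\bigcup_{\Omega\subseteq V_r,\ |\Omega|=q}\ \operatorname*{argmin}_{x\in X}\sum_{i\in\Omega}f_i(x).\tag{2}$$
Kaheni, Usai and Franceschelli [1] bound the outcome of an MSR algorithm on the complete graph by $[x_m,x_M]$. Their agents never transmit gradients. The key observation of [1] is that the states become sorted by gradient, so that trimming states also trims gradients.

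The differences that carry this order are proportional to the step size. They vanish as consensus is approached, and any persistent noise eventually hides them. This suggests a question: *can agents that store only their state, and read each other's states through noise, still reach $[x_m,x_M]$?*

Without adversaries, decreasing gains average out link noise under simple moment conditions [6], [7], and nonlinear updates handle heavy tails [8]. With adversaries, resilient consensus has been studied under decaying privacy noise [9] and over unreliable noisy channels [10]. These two works do not address optimization. The closest negative result is that of Karimireddy, He and Jaggi [11], who show that permutation-invariant aggregation of stochastic gradients leaves a persistent error. In their model the noise law is unknown and the adversaries control exactly what is received from them. In ours the law is known and the noise affects all links. To our knowledge, neither the guarantee of [1] under persistent noise nor a threshold in the noise law has been obtained before.

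For the complete graph and known symmetric noise, the contributions are as follows.

- A necessary and sufficient condition on the noise for a fixed cooperative filter to achieve the guarantee, with an explicit filter (Theorem 1).
- An equivalent integral test for laws with a fractional moment and a positive nonincreasing characteristic function (Theorem 2).
- Time-varying filters that achieve the guarantee under Gaussian noise. If such filters are monotone in mean and have increments $O(k^{-\gamma})$ with $\gamma>1/2$, they cannot also ensure a polynomial rate of agreement. Under Laplace noise a fixed filter does (Theorem 3).

The construction uses unbiased deconvolution, an idea from measurement-error statistics [12], where Gaussian noise is known to be harder than Laplace noise [13]. The Fourier arguments adapt classical ones of Ingham [14], Paley and Wiener [15], and Levinson and Beurling [16].

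## II. Preliminaries

For a vector $z$, let $\operatorname{lo}(z)$ and $\operatorname{hi}(z)$ be the means of its $q$ smallest and its $q$ largest entries. For $z\in\mathbb R^n$, let $\operatorname{tm}(z)$ be the mean after the $F$ smallest and $F$ largest entries are removed. With $r=n-F$,
$$\operatorname{tm}(z)=\max_{|J|=r}\operatorname{lo}(z_J)=\min_{|J|=r}\operatorname{hi}(z_J).\tag{3}$$

Throughout, $w$ is a symmetric random variable and $\varphi(\tau)=\mathbb E\cos(\tau w)$. We write $\mathbf w$ for a vector of independent copies of $w$, and $\mathbf 1$ for the all-ones vector.

**Definition 1:** A *one-sided test* is a bounded Borel function $t$ whose mean $S(z)=\mathbb E\,t(z+w)$ is nondecreasing, zero for $z\le0$, and positive for $z>0$.

After replacing $t(y)$ by a multiple of $\int_0^1t(y-s)\,ds$, we may assume that $S$ is Lipschitz and $S\le1$.

**Lemma 1 ([15, Theorem XII]):** *If a nonzero function in $L^2(\mathbb R)$ vanishes on a half-line, its Fourier transform $\Phi$ satisfies $\int|\log|\Phi(\tau)||\,(1+\tau^2)^{-1}d\tau<\infty$.* ■

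We also use an elementary *drift principle*. Let $W(k)$ be a bounded sequence whose increments tend to zero. Suppose that $W(k+1)\le W(k)-v(k)$ whenever $k$ is large and $W(k)\ge y$, where $v(k)\ge0$ and $\sum v(k)=\infty$. Then $\limsup W(k)\le y$.

## III. Problem statement and main results

Let $F\ge1$, and let at most $F$ agents be adversarial. Time is indexed by $k=1,2,\dots$

**Assumption 1:** $X=[l_b,u_b]$ with $l_b<u_b$. Each $f_i$ is convex and differentiable, and $|f_i'|\le L$ on $X$.

**Assumption 2:** Each regular agent $i$ reads $y_{ij}(k)=m_{ij}(k)+w_{ij}(k)$ from every $j\ne i$. If $j$ is regular, then $m_{ij}(k)=x_j(k)$. Otherwise $m_{ij}(k)$ is arbitrary and may depend on the whole past. The $w_{ij}(k)$ are independent copies of $w$, independent of the past and of the values sent at time $k$.

**Assumption 3:** Either $n\ge2F+1$ and each adversary sends the same value to everyone, or $n\ge3F+1$.

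An *instance* consists of $X$, the objectives, the initial states in $X$, and the adversaries with their strategy. With $d_i(k)=f_i'(x_i(k))$, we study the updates
$$x_i(k+1)=P_X\Big[x_i(k)+\beta(k)\,T_k\big((y_{ij}(k)-x_i(k))_{j\ne i},\ c(k)d_i(k)\big)\Big].\tag{4}$$
Here $P_X$ is the projection onto $X$, $\beta(k)>0$, and $c(k)\in(0,1]$ is nonincreasing and tends to zero.

**Definition 2:** A *filter* is a Borel function $T(z,u)$ that is symmetric in the entries of $z\in\mathbb R^{n-1}$ and bounded when $u$ is bounded. Its *mean response* is $g(z,u)=\mathbb E\,T(z+\mathbf w,u)$. The filter is:

- *monotone in mean* if $g$ is nondecreasing in each $z_j$;
- *cooperative* if, in addition, $g$ is continuous and $g(\cdot,0)$ is not constant.

We speak of a *fixed* filter when $T_k=T$ for all $k$.

For example, subtracting $u$ from a saturated trimmed mean, or from a sum of clipped differences, gives a cooperative filter. The condition on $g(\cdot,0)$ says that an agent with zero gradient still reacts to the others.

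**Definition 3:** Let $D(k)=\max_{i,j\in V_r}|x_i(k)-x_j(k)|$. Rule (4) *achieves the guarantee* if, in every instance, almost surely $D(k)\to0$ and
$$x_m\le\liminf x_i(k)\le\limsup x_i(k)\le x_M\qquad\text{for all } i\in V_r.$$

The common value may keep moving inside the interval. Under $2F$-redundancy, all the argmin sets in (2) equal the solution set of (1), so the agents approach that set.

To define our filter, let $\Theta=\{\theta\in[-2q,2q]^r:\operatorname{lo}(\theta)\ge0\}$. For a bounded function $t$ and $z\in\mathbb R^n$, put
$$A_t(z)=\sum_{|J|=r}\int_\Theta\prod_{j\in J}t(z_j-\theta_j)\,d\theta,\qquad G_t(z)=A_t(z)-A_t(-z),$$
where the entries of $\theta$ are indexed by $J$. The filter is
$$T(z,u)=\mathbb E\,G_t\big((w,z)-u\mathbf 1\big).\tag{5}$$
The expectation is over the first entry, which stands for the agent's reading of its own state.

> **Algorithm 1: Resilient optimization over noisy links**
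>
> 1. Take a one-sided test $t$ with Lipschitz mean $S\le1$. Put $\kappa(\delta)=\big(\tfrac\delta2S(\tfrac\delta2)\big)^r$ for $\delta\in[0,1]$.
> 2. Put $\beta(k)=k^{-3/4}$. Let $c(k)$ tend to zero so slowly that $\kappa(c(k)^2)\ge k^{-1/4}$ for large $k$.
> 3. At each time, every regular agent applies (4) with the filter (5).

**Theorem 1:** *Let Assumptions 1–3 hold.*

*(a) If the noise has a one-sided test, the fixed filter (5) is cooperative and Algorithm 1 achieves the guarantee.*

*(b) Suppose the noise has no one-sided test. Take any fixed cooperative filter, any $X$, and any gains with $\sum\beta(k)=\infty$ and $\sum\beta(k)^2<\infty$. Then one adversary broadcasting a suitable constant makes all regular states converge almost surely to an endpoint of $X$. Neither the constant nor the endpoint depends on the objectives or the initial states.*

*(c) If $w$ is unbounded, the conclusion of (b) holds for every fixed cooperative filter that is itself nondecreasing in each $z_j$, even when a test exists.*

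Part (c) covers the saturated trimmed mean and clipping. Under unbounded noise, a successful fixed cooperative filter must therefore be monotone in mean without being monotone.

**Theorem 2:** *Suppose that $\mathbb E|w|^\alpha<\infty$ for some $\alpha>0$, and that $\varphi$ is positive and nonincreasing on $[0,\infty)$. A one-sided test exists if and only if*
$$\int_1^\infty\frac{\log(1/\varphi(\tau))}{\tau^2}\,d\tau<\infty.\tag{6}$$

**Corollary 1:** *Under Assumptions 1–3, with gains as in Theorem 1(b), a fixed cooperative filter can achieve the guarantee for bounded noise, Laplace noise, and stable noise of index $\lambda<1$. None can for logistic noise or for stable noise of index $\lambda\ge1$, which includes Cauchy and Gaussian noise. The scale of the noise plays no role.*

*Proof:* For bounded noise, the indicator of $(\operatorname{ess\,sup}w,\infty)$ is a test. Up to scale, the Laplace, stable and logistic characteristic functions are $(1+\tau^2)^{-1}$, $e^{-|\tau|^\lambda}$ and $\pi\tau/\sinh(\pi\tau)$. Apply Theorems 1 and 2. ■

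**Theorem 3:** *Let Assumptions 1–3 hold.*

*(a) If $\mathbb E|w|^\alpha<\infty$ for some $\alpha>0$ and $\varphi$ has no zeros, some sequence of cooperative filters achieves the guarantee.*

*(b) For Laplace noise, Algorithm 1 can be tuned so that $D(k)=O(k^{-1/(132r^2)})$ almost surely in every instance.*

*(c) Let $w$ have a smooth density with all derivatives integrable, as Gaussian noise does. Let the $T_k$ be monotone in mean, with $\beta(k)\sup_{z,|u|\le1}|T_k(z,u)|=O(k^{-\gamma})$ for some $\gamma>1/2$, and suppose that (4) achieves the guarantee. Consider an instance without adversaries in which each objective is $x$ or $-x$ and both occur. Then, for every $a>0$, the event $D(k)=O(k^{-a})$ has probability zero.*

## IV. Proof of Theorem 1

We first separate the noise from the mean motion. Put $B(k)=\beta(k)\sup_{z,|u|\le L}|T_k(z,u)|$ and write (4) as
$$x_i(k+1)=x_i(k)+h_i(k)+N_i(k)+e_i(k).$$
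Here $h_i$ is $\beta(k)$ times the mean response at the noise-free offsets $m_{ij}-x_i$. The term $N_i$ is a martingale difference with variance at most $B(k)^2$, and $e_i$ is the projection correction. Both $|h_i|$ and $|e_i|$ are at most $B(k)$. Extrema over agents are always taken over $V_r$.

**Lemma 2:** *Let $b\ge0$ and $\sum k^{2b}B(k)^2<\infty$. Almost surely, the series $R_i(k)=\sum_{l\ge k}N_i(l)$ converge and $\varepsilon(k)=\max_i|R_i(k)|$ is $o(k^{-b})$. Moreover, for $\eta>0$,*
$$\Pr\Big(\sup_{k\ge K}k^b\varepsilon(k)>\eta\Big)\le\frac{4n}{\eta^2}\sum_{k\ge K}k^{2b}B(k)^2 .$$

*Proof:* The martingale $\sum_l l^bN_i(l)$ is bounded in $L^2$, so it converges. Abel summation gives
$$k^b|R_i(k)|\le\sup_{m\ge k}\Big|\sum_{l=k}^ml^bN_i(l)\Big|.$$
This proves the first claim. The second follows from Kolmogorov's maximal inequality. ■

Define $\xi_i(k)=x_i(k)+R_i(k)$. Then $\xi_i(k+1)=\xi_i(k)+h_i(k)+e_i(k)$.

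**Lemma 3:** *Fix $k$, offsets $b_i$, and numbers $v,\eta$ with $2B(k)+|v|\le\eta$. Let $W=\max_i(\xi_i(k)+b_i)$. Suppose that every agent with $\xi_i(k)+b_i\ge W-\eta$ has $h_i(k)\le v$ and $x_i(k)>l_b+B(k)$. Then $\max_i(\xi_i(k+1)+b_i)\le W+v$. The mirror statement holds for the minimum.*

*Proof:* The agents within $\eta$ of $W$ have $e_i(k)\le0$. Every other agent ends at most at $W-\eta+2B(k)\le W+v$. ■

Let $m_i=(m_{ij})_{j=1}^n$ with $m_{ii}=x_i$, and let $\mathbf x$ be the vector of regular states.

**Lemma 4:** *At each time, $\operatorname{lo}(\mathbf x)\le\operatorname{tm}(m_i)\le\operatorname{hi}(\mathbf x)$. Moreover, at least one of the following holds:*

- *$\operatorname{tm}(m_i)\le\max\mathbf x-D/(2q)$ for all regular $i$;*
- *$\operatorname{tm}(m_i)\ge\min\mathbf x+D/(2q)$ for all regular $i$.*

*Proof:* The first claim follows from (3) with $J\subseteq V_r$. For the second, it suffices that the numbers $\operatorname{tm}(m_i)$ differ by at most $(1-1/q)D$. Under broadcasting they coincide.

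Otherwise $q\ge F+1$. Projecting the adversarial entries onto $[\min\mathbf x,\max\mathbf x]$ leaves each trimmed mean unchanged. Changing one entry by at most $D$ changes a trimmed mean by at most $D/q$. Hence the differences are at most $FD/q\le(1-1/q)D$. ■

By independence and symmetry of the noise, $\mathbb E\,G_t(z+\mathbf w)=G_S(z)$. The filter (5) therefore has mean response $G_S((0,z)-u\mathbf 1)$. For agent $i$ this equals
$$G_S(m_i-a_i\mathbf 1),\qquad a_i=x_i+c\,d_i.\tag{7}$$
The next lemma shows that (7) pushes $a_i$ toward the noise-free trimmed mean.

**Lemma 5:** *Let $S\le1$ be Lipschitz, nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Then $G_S$ is continuous, odd and nondecreasing in each variable. Moreover, for a constant $C_0$:*

*(i) $G_S(z)\le C_0\max\{\operatorname{tm}(z),0\}$;*

*(ii) $G_S(z)\le-\kappa(\delta)$ if $0<\delta\le1$, $\operatorname{tm}(z)\le-\delta$, and at most $F$ entries of $z$ exceed $1$.*

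*Proof:* The first three properties follow from the definition. For $\theta\in\Theta$, (3) gives
$$\min_{j\in J}(z_j-\theta_j)\le\operatorname{lo}(z_J)-\operatorname{lo}(\theta)\le\operatorname{tm}(z).$$
So every integrand in $A_S(z)$ lies between $0$ and $S(\operatorname{tm}(z))$. This proves (i).

We prove the mirror image of (ii). Let $\operatorname{tm}(z)\ge\delta$, with at most $F$ entries below $-1$. By the previous bound, $A_S(-z)=0$.

Let $J$ index the $r$ largest entries, and put $\hat z_j=\min\{z_j,2q\}\ge-1$ for $j\in J$. If none of the $q$ smallest entries in $J$ is truncated, then $\operatorname{lo}(\hat z)=\operatorname{tm}(z)$. Otherwise their truncated sum is at least $2q-(q-1)>q$. In both cases $\operatorname{lo}(\hat z)\ge\delta$.

Thus the cube $\prod_{j\in J}[\hat z_j-\delta,\hat z_j-\delta/2]$ lies in $\Theta$. On it every factor is at least $S(\delta/2)$, so $A_S(z)\ge\kappa(\delta)$. ■

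The function $\kappa$ is continuous and strictly increasing, with $\kappa(0)=0$ and $\kappa(\delta)\le\delta$. The convergence lemma below allows a small error in (7), which is needed in Section VI.

**Lemma 6:** *Let $S$ be as in Lemma 5, $\beta(k)=k^{-3/4}$ and $\sup|T_k|=O(k^{1/16})$. Suppose that the mean response of $T_k$ is uniformly within $\nu(k)$ of $G_S((0,z)-u\mathbf 1)$, and that*
$$\kappa(c(k)^2)\ge\max\{k^{-1/4},2\nu(k)\}\quad\text{for large }k.\tag{8}$$
*Then (4) achieves the guarantee. Moreover, almost surely $D(k)\le2\delta(\lfloor k/2\rfloor)$ for large $k$, where $\delta(k)=8q\,\kappa^{-1}(C_1c(k))$ and $C_1=(C_0+1)(L+2)$.*

*Proof:* By (8), eventually $c\ge k^{-1/8}$ and $2\nu\le c$. Also $B(k)=O(k^{-11/16})=o(c)$. Lemma 2 with $b=1/8$ gives $\varepsilon=o(c)$ almost surely. Fix such a trajectory, and take $k$ large throughout.

*Agreement.* Put $s=\max_i\xi_i-\min_i\xi_i$ and $L'=L+2$. Note that $\delta(k)\to0$ and $\delta/(8q)\ge C_1c\ge L'c$. Suppose $s(k)\ge\delta(k)$, so that $D\ge\delta/2$.

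Consider an agent with $\xi_i\ge\max_j\xi_j-c$. It satisfies
$$x_i\ge\max\mathbf x-2c>l_b+B,\qquad a_i\ge\max\mathbf x-L'c.$$
Hence the regular entries of $z=m_i-a_i\mathbf 1$, and also $\operatorname{tm}(z)$, are at most $L'c\le1$. Lemma 5(i) gives $h_i\le\beta(C_0L'c+\nu)$.

Under the first alternative of Lemma 4, we have the stronger bound
$$\operatorname{tm}(z)\le-\frac{\delta}{4q}+L'c\le-\frac{\delta}{8q}.$$
Lemma 5(ii) then gives $h_i\le\beta(-C_1c+\nu)$.

The mirror estimates hold near the minimum, with the stronger one under the second alternative. Applying Lemma 3 at both ends with $\eta=c$ yields
$$s(k+1)\le s(k)-\beta\,(C_1c-C_0L'c-2\nu)\le s(k)-k^{-7/8}.$$

Since $s$ is bounded, this decrease cannot occur at every time in $[k/2,k]$. Let $l$ be the last time in that range with $s(l)<\delta(l)$. Then $s(k)\le\delta(l)+4B(l)$, which gives $D(k)\le2\delta(\lfloor k/2\rfloor)\to0$.

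*Location.* We prove the upper bound, the lower one being symmetric. Assume $x_M<u_b$ and fix $x_M<y<y'<u_b$. Every sum in (2) has positive derivative at $y$. Therefore
$$\mu=\operatorname{lo}\big((f_i'(y))_{i\in V_r}\big)>0.$$
Put $W(k)=\max_i\big(\xi_i(k)+c(k)f_i'(y)\big)$, and suppose that $W+Lc\ge y'$. By agreement, all regular states exceed $y$. Thus $d_i\ge f_i'(y)$ and $x_i>l_b+B$.

Every regular $j$ has $x_j\le W+\varepsilon-cf_j'(y)$. Lemma 4 therefore gives
$$\operatorname{tm}(m_i)\le W+\varepsilon-c\mu .$$
An agent with $\xi_i+cf_i'(y)\ge W-c\mu/4$ has $a_i\ge W-c\mu/4-\varepsilon$. For this agent,
$$\operatorname{tm}(m_i-a_i\mathbf 1)\le-\tfrac34c\mu+2\varepsilon\le-c^2 .$$
The regular entries of $m_i-a_i\mathbf 1$ are at most $D+Lc\le1$. Lemma 5(ii) and (8) give $h_i\le-1/(2k)$.

Apply Lemma 3 with $b_i=c(k)f_i'(y)$ and $\eta=c\mu/4$. Updating the offsets to time $k+1$ costs at most $L(c(k)-c(k+1))$. Hence $W+Lc$ decreases by at least $1/(2k)$. The drift principle gives $\limsup x_i(k)\le y'$, and we let $y'\downarrow x_M$. ■

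The converse rests on the following lemma. It says that, under a uniqueness property, a monotone response that no single agent can move from zero is zero everywhere.

**Lemma 7:** *Let $I=\mathbb R$ or $I=[-1,1]$. Let $g:I^m\to\mathbb R$ be nondecreasing in each variable and zero on the coordinate axes. Suppose that every one-variable section of $g$ that vanishes on one side of $0$ vanishes on all of $I$. Then $g\equiv0$.*

*Proof:* Assume inductively that $g$ vanishes at all points with at most $p$ nonzero entries. Consider points supported on $p+1$ coordinates, say the first ones. If $z_1\le0\le z_2,\dots,z_{p+1}$, then
$$0=g(z_1,0,\dots,0)\le g(z)\le g(0,z_2,\dots,z_{p+1},0,\dots,0)=0 .$$
The hypothesis on sections removes the $p+1$ sign restrictions one at a time. ■

*Proof of Theorem 1:*

(a) The mean response of (5) is continuous and nondecreasing in $z$. For $u=0$, it vanishes at $z=0$ and is negative at $z=-\mathbf 1$ by Lemma 5(ii). So the filter is cooperative. Apply Lemma 6 with $\nu=0$.

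(b) Each one-variable section of $g(\cdot,0)$ is a nondecreasing function of the form $S(z)=\mathbb E\,t(z+w)$ with $t$ bounded. Suppose that such a section vanishes for $z\le0$ but not everywhere. With $z_0=\sup\{z:S(z)=0\}$, the function $\int_0^1t(y+z_0-s)\,ds$ would be a one-sided test. A section vanishing for $z\ge0$ reduces to this case on replacing $t(y)$ by $-t(-y)$. Hence the hypothesis on sections in Lemma 7 holds.

Since $g(\cdot,0)$ is symmetric and not constant, Lemma 7 gives a $\zeta$ with $g((\zeta,0,\dots,0),0)\ne0$. Suppose this value is positive. The other case is its mirror image. By continuity there is a $v>0$ such that, for every small $\eta>0$,
$$g\big((\zeta,-2\eta,\dots,-2\eta),u\big)\ge v\qquad\text{for }|u|\le\eta .$$

Let the adversary broadcast $u_b+\zeta$, so that its offset from every regular state is at least $\zeta$. By Lemma 2 with $b=0$, $\varepsilon(k)\to0$. For large $k$, every agent with $\xi_i\le\min_j\xi_j+\eta$ then has $h_i\ge v\beta(k)$.

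By Lemma 3, $\min_j\xi_j$ increases by at least $v\beta(k)$ whenever it is at most $u_b-2\eta$. The drift principle, followed by $\eta\downarrow0$, shows that all regular states tend to $u_b$.

(c) The function $t$ in each section is now nondecreasing. If $S=0$ on $(-\infty,0]$, then $t(w)=t(w-j)$ almost surely for every integer $j\ge1$. Since $w$ is unbounded above, $t$ is constant and $S\equiv0$. The other half-line is symmetric. So Lemma 7 applies, and the rest of (b) is unchanged. ■

## V. Proof of Theorem 2

We may take $\alpha<1$. The next lemma is Fourier deconvolution [12] applied to a distribution function.

**Lemma 8:** *Suppose that $\mathbb E|w|^\alpha<\infty$ and $\varphi>0$. Let $U$ have a continuous distribution, $\mathbb E|U|^\alpha<\infty$, and a characteristic function $\chi$ with $\int_1^\infty|\chi(\tau)|/(\tau\varphi(\tau))\,d\tau<\infty$. Then*
$$t(y)=\frac12+\frac1\pi\int_0^\infty\frac{\mathbb E\sin(\tau(y-U))}{\tau\varphi(\tau)}\,d\tau$$
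*is bounded, and $\mathbb E\,t(z+w)=\Pr(U\le z)$.*

*Proof:* The numerator equals $\operatorname{Im}\big(e^{i\tau y}\overline{\chi(\tau)}\big)$, and $\overline\chi/\varphi=1+O(\tau^\alpha)$ on $(0,1]$. There the integrand is $\sin(\tau y)/\tau+O(\tau^{\alpha-1})$, uniformly in $y$. Together with the hypothesis on $[1,\infty)$, this bounds all truncations of the integral uniformly in $y$.

We may therefore average over $w$ under the integral, which cancels the factor $1/\varphi$. Dirichlet's integral then gives $\frac12+\frac12\mathbb E\operatorname{sgn}(z-U)=\Pr(U\le z)$. ■

*Proof of Theorem 2:* Put $\omega=\log(1/\varphi)$, which is nondecreasing on $[0,\infty)$.

*Sufficiency.* Following Ingham's construction [14], put $n_j=\lceil\omega(2^{j+1})\rceil+j+1$ for $j\ge0$. Condition (6) gives $\sum n_j2^{-j}<\infty$. Let $U$ be a sum of independent variables, of which $n_j$ are uniform on $[0,6\cdot2^{-j}]$ for each $j$.

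Then $U$ is bounded, nonnegative and continuously distributed. Also $\Pr(U\le z)>0$ for all $z>0$, because a tail of the series is surely small and the finitely many other terms are small with positive probability.

For $\tau\in[2^j,2^{j+1}]$, each variable in the $j$th group contributes a factor of modulus at most $1/3$ to $\chi(\tau)$. Hence $|\chi|/\varphi\le e^{-j}$ on that interval. Lemma 8 provides a test.

*Necessity.* Suppose that (6) fails and that $t$ is a test. The Fourier transform of $S(z)e^{-z^2/2}$ is
$$\Phi(\tau)=\int t(y)K_\tau(y)\,dy,\qquad K_\tau(y)=\mathbb E\,e^{-(y-w)^2/2-i\tau(y-w)} .$$
The Fourier transform of $K_\tau$ at $s$ is $\sqrt{2\pi}\,e^{-(s+\tau)^2/2}\varphi(s)$. For $\tau\ge1$, splitting the inversion integral at $|s|=\tau/2$ gives
$$\sup|K_\tau|\le C\rho(\tau),\qquad\rho(\tau)=\varphi(\tau/2)+e^{-\tau^2/8}.$$

Moreover, $|K_\tau|/\sqrt{2\pi}$ is at most the density of $w$ plus an independent standard Gaussian variable. Thus $\int_{|y|>Y}|K_\tau|\le CY^{-\alpha}$. Taking $Y=\rho^{-1/2}$ gives $|\Phi|\le C\rho^{\alpha/2}$, and so
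$$\log\frac1{|\Phi(\tau)|}\ge\frac\alpha2\min\Big\{\omega(\tau/2),\frac{\tau^2}8\Big\}-C .$$

The minimum is nondecreasing in $\tau$. It either equals $\omega(\tau/2)$ eventually, or equals $\tau^2/8$ at arbitrarily large points. In both cases its integral against $\tau^{-2}$ diverges. Since $S(z)e^{-z^2/2}$ is nonzero and vanishes for $z\le0$, this contradicts Lemma 1. ■

## VI. Proof of Theorem 3

Part (c) needs a quantitative form of Lemma 7. It states that one distant value outweighs a small displacement of all the values, up to an error smaller than any power of the displacement.

**Lemma 9:** *Let $w$ be as in Theorem 3(c). For every integer $p\ge1$ there is a constant $C^{(p)}$ with the following property. If $|T|\le1$ and $g(z)=\mathbb E\,T(z+\mathbf w)$ is symmetric and nondecreasing on $\mathbb R^{n-1}$, then*
$$g(s\mathbf 1)\le g(1,-s,\dots,-s)+C^{(p)}s^p\qquad\text{for }0<s\le1 .$$

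*Proof:* Each partial derivative of $g$, of any order, has a bound independent of $T$. Suppose that $g_j$ and $s_j$ violate the inequality with constant $j$. Then $\rho_j=\sqrt{s_j}\to0$.

On $[-1,1]^{n-1}$, put $H_j(z)=g_j(\rho_jz)-g_j(0)$ and $M_j=\max|H_j|$. By monotonicity,
$$H_j(\rho_j\mathbf 1)-H_j(1,-\rho_j,\dots,-\rho_j)>j\rho_j^{2p}.\tag{9}$$
Thus $\rho_j^{2p}=o(M_j)$. It follows that $H_j$ is within $o(M_j)$ of its Taylor polynomial of degree $2p-1$.

A subsequence of $H_j/M_j$ therefore converges uniformly to a nonzero polynomial $P$. This polynomial is symmetric and nondecreasing on the cube, and $P(0)=0$. By (9), $P(1,0,\dots,0)\le0$. So $P$ vanishes on a segment of the first axis, and hence on every axis. Lemma 7 gives $P\equiv0$, a contradiction. ■

*Proof of Theorem 3:*

(a) Let $U_0$ be uniform on $[0,1]$, with distribution function $S$. Let $Z$ be independent of $U_0$, with characteristic function $\max\{1-|\tau|,0\}$. Then $Z$ has all moments of order below one.

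Lemma 8, applied to $U_0+\lambda Z$, gives a bounded function $t_\lambda$ whose mean $S_\lambda$ is a continuous distribution function. As $\lambda\to0$, we have $S_\lambda\to S$ and $G_{S_\lambda}\to G_S$ uniformly. In particular, the filters (5) built from $t_\lambda$ are cooperative for small $\lambda$.

Let $\lambda(k)\to0$ so slowly that $\sup|T_k|=O(k^{1/16})$. Then let $c(k)\to0$ so slowly that (8) holds. Lemma 6 applies.

(b) Let $w$ have density $e^{-|y|/\sigma}/(2\sigma)$. Take $S(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Two integrations by parts show that
$$t=S-\sigma^2S''\tag{10}$$
has mean $S$. Since $S(z)\ge z^3$ on $[0,1]$, we have $\kappa(\delta)\ge(\delta/2)^{4r}$. So $c(k)=k^{-1/(33r)}$ satisfies (8) with $\nu=0$. Lemma 6 gives $D(k)=O(c(k)^{1/(4r)})$.

(c) Here $L=1$. Fix $0<b<\min\{a,\gamma-\frac12,1\}$, and let $g_k$ be the mean response of $T_k$. Define the deterministic sequences
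$$s_k=k^{-b},\qquad v_k=\beta(k)\,g_k(s_k\mathbf 1,c(k)),\qquad\Gamma(k)=\sum_{l<k}v_l .$$
Lemma 9 with $p\ge2/b$ gives
$$\beta(k)\,g_k\big((1,-s_k,\dots,-s_k),c(k)\big)\ge v_k-Ck^{-2}.\tag{11}$$
We first show that the guarantee forces
$$\Gamma(k)\to-\infty,\qquad\sup_{l\ge k}\big(\Gamma(l)-\Gamma(k)\big)\to0.\tag{12}$$

Take $X=[-\ell,\ell]$ with $\ell>1+\sup_kB(k)$. Give all regular agents the objective $x$ and the initial state $0$. Let one adversary broadcast $\ell+1$. By the guarantee, $W(k)=\min_i\xi_i(k)$ tends to $-\ell$ almost surely.

By Lemma 2, there is a $K$ independent of $\ell$ such that, with probability at least $1/2$, $\varepsilon(k)\le s_k/4$ for all $k\ge K$. Fix a trajectory with both properties.

For $k\ge K$, an agent with $\xi_i\le W+s_k/2$ has regular offsets at least $-s_k$ and an adversarial offset at least $1$. Enlarge $K$, independently of $\ell$, so that Lemma 3 applies with $\eta=s_k/2$. Then (11) gives
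$$W(k+1)\ge W(k)+v_k-Ck^{-2}\qquad\text{if }k\ge K\text{ and }W(k)\le0.\tag{13}$$

Inequality (13) holds for all large $k$, and $W$ converges. So $\Gamma$ is the sum of a convergent sequence and an eventually nonincreasing one. This proves the second part of (12), and shows that $\Gamma$ is bounded or tends to $-\infty$.

Suppose that $\Gamma$ is bounded. Sum (13) from the step after $W$ was last positive, or from $K$ if it has not been positive since then. This bounds $W$ below by a constant independent of $\ell$, which contradicts $W\to-\ell$ for large $\ell$. Hence (12) holds.

Now take the instance in the statement, and a trajectory with $\varepsilon(k)\to0$ and $D(k)=O(k^{-a})$. Eventually $D(k)\le s_k$. An agent with objective $x$ then satisfies
$$\xi_i(k+1)\le\xi_i(k)+v_k\qquad\text{unless }x_i(k+1)=l_b.$$
By the first part of (12), it visits $l_b$ infinitely often. By the second, the heights of its excursions from $l_b$ tend to zero. So its state tends to $l_b$.

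The mirror argument sends every agent with objective $-x$ to $u_b$. This contradicts $D(k)\to0$. ■

## VII. Example

Take $n=3$, $F=1$ and Laplace noise of scale $\sigma$. Suppose that the two regular agents agree and have zero gradient, and that the adversary sends a value at offset $\zeta$ from them.

First let each agent use the median of its own zero offset and its two readings, saturated at $\pm1$. As $\zeta\to\infty$, the mean response tends to
$$\mathbb E\min\{\max\{w,0\},1\}=\frac\sigma2\big(1-e^{-1/\sigma}\big)>0 .$$
The adversary's value is almost always discarded, yet it creates a constant bias. This bias eventually exceeds the gradient term $c(k)d_i(k)$.

Now use Algorithm 1 with the test (10). The mean response is $G_S(0,0,\zeta)$. The vector $(0,0,\zeta)$ has trimmed mean zero, so Lemma 5(i) and oddness show that this response is exactly zero for every $\zeta$. The cancellation is possible because $t(y)=-60\sigma^2y+O(y^2)$ for small $y>0$: a slightly positive reading receives a negative score.

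## VIII. Conclusion

On the complete graph with known symmetric link noise, a fixed cooperative filter can preserve the approximation bounds of [1] exactly when the noise has a one-sided test. This depends on the shape of the noise law and not on its scale.

The positive results need exact knowledge of that law, and the rates we prove are very slow. The negative results concern updates of the form (4) that are monotone in mean. They do not cover agents that keep a history for each link or send coded messages. Optimal rates and incomplete graphs remain open.
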